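# Target Identification under Background Shift for Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace identification divides the latent variables behind multi-domain data into four blocks, according to whether they respond to the domain and to the label. This division is learned from the sources, and the target need not respect it. The background block, inert in every source, may become predictive of the label in the unlabeled target. The background is neither observed nor identifiable, so existing adaptation guarantees do not cover such a shift. We determine what can still be learned, under rank conditions on the sources and for backgrounds of dimension at least three. First, the target joint distribution is identifiable if and only if the Jacobian of the class-wise background shift has rank at most one. Second, for every rank we find the exact minimax classifier. Third, the target Bayes risk of every loss is identifiable even when the Bayes classifier is not. In a Gaussian example, the data prove that the Bayes error is below 0.2%, yet no classifier can be guaranteed an error below 46%.

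## 1 Introduction

In multi-source domain adaptation, a learner observes labeled data from $U$ source domains and unlabeled data from a target domain $\mathcal T$. At the population level, it knows $p(x,y\mid u)$ for $u=1,\dots,U$ and the marginal $p_{\mathcal T}(x)$, and it seeks the joint distribution $p_{\mathcal T}(x,y)$.

This requires a constraint on how domains differ. Li et al. [1] let $x$ be an unknown invertible mixture of four latent blocks: a style $z_1$ that depends on the domain, a block $z_2$ that depends on both domain and label, a content $z_3$ that depends on the label, and a background $z_4$ that depends on neither. Variation across domains and classes then reveals the changing subspaces. Kong et al. [2] and Ng et al. [3] obtain target guarantees in related latent models. When the shifted features are known, or are among the observed coordinates, the target can be recovered even if their relation to the label changes arbitrarily [4, 5, 6]. Appendix B discusses related work and the origin of our tools.

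All of these results locate the changing variables before adapting to them. However, a coordinate of $z_2$ whose mechanism happens to be the same in all source domains and classes cannot be told apart from a coordinate of $z_4$. The scenery behind a bird may be unrelated to its species in every source and strongly related to it in the target. We therefore ask: **if the background becomes label-relevant in the target, can it be used for prediction without being identified?**

We give an exact answer. The data determine the average of the target posterior over each connected component of a level set of the observable density ratios, and predicting with this average is minimax optimal (Theorem 1). They also determine the distribution of the true posterior, and hence every Bayes risk (Theorem 2). They determine the posterior itself precisely when the background shift has rank at most one (Theorem 3). The results need no parametric family, proxy variable, genericity assumption, or independence within blocks.

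## 2 Target Joint Distribution under Background Shift

### 2.1 Data Generation Process

Let $y\in\{1,\dots,C\}$ with $C\ge2$, and suppose that every class occurs in every source. Let $z_i\in\mathbb R^{n_i}$, and let $x=g(z_1,z_2,z_3,z_4)$ for a $C^\infty$ diffeomorphism $g$ onto a manifold $\mathcal X$. We take $n_3,n_4\ge1$ and allow $n_1=n_2=0$, which covers a single source. Write
$$t=(z_1,z_2),\qquad s=z_3,\qquad b=z_4 .$$
The sources follow the four-block process of [1]. The target retains only the content mechanism:
$$p(z\mid u,y)=p_1(z_1\mid u)\,p_2(z_2\mid u,y)\,f_y(s)\,\rho(b),\qquad p_{\mathcal T}(z,y)=f_y(s)\,q(t,b,y).\tag{1}$$
Here $q$ is an arbitrary joint density. We assume the following throughout.

- **A1 (Smooth and Positive Density).** All factors in (1) are $C^\infty$ and positive.
- **A2 (Source Variability).** The Jacobians of the following maps have full column rank almost everywhere:
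$$L_1(z_1)=\Big(\log\frac{p_1(z_1\mid u)}{p_1(z_1\mid1)}\Big)_{u\ge2},\qquad L_3(s)=\Big(\log\frac{f_y(s)}{f_1(s)}\Big)_{y\ge2},$$
$$L_2(z_2)=\Big(\log\frac{p_2(z_2\mid u,y)\,p_2(z_2\mid1,1)}{p_2(z_2\mid u,1)\,p_2(z_2\mid1,y)}\Big)_{u,y\ge2}.$$

The conditions on $L_1$ and $L_3$ follow from the linear independence assumption of [1]. The condition on $L_2$ asks that domain and label interact in their effect on $z_2$.

A second model, written with hats, is *equivalent* to the true one if it has the form (1) with the same block dimensions, satisfies A1, and gives the same source distributions and the same $p_{\mathcal T}(x)$. A quantity is *identifiable* if all equivalent models agree on it.

### 2.2 Reducing the Target to Background Weights

**Lemma 1.** *In any equivalent model, $\hat z_i$ is a diffeomorphic function of $z_i$ for $i=1,2,3$. After reparametrizing these blocks, $\hat p_1=p_1$, $\hat p_2=p_2$, $\hat f_y=f_y$, and*
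$$\hat g^{-1}\circ g\,(t,s,b)=(t,s,\phi_{t,s}(b)),$$
*where $\phi_{t,s}$ is a smooth family of diffeomorphisms carrying $\rho$ to $\hat\rho$.*

The proof is in Appendix A.1. We always use this normalization, and we regard functions on $\mathcal X$ as functions of $(t,s,b)$.

The dependence of $\phi_{t,s}$ on $s$ cannot be removed. If $\rho$ is standard Gaussian and $n_4\ge2$, rotating $(b_1,b_2)$ through the angle $s_1$ preserves every source distribution. The block-identifiability lemma for $z_4$ in [1] does not apply here, because its domain variability hypothesis fails: the set $\{b_1\cos s_1+b_2\sin s_1>0\}$ has probability $1/2$ in every source domain and class.

Put $\nu(t)=p_1(z_1\mid1)p_2(z_2\mid1,1)$, and define positive vectors $v,w\in\mathbb R^C$ by
$$v_y(s)=\frac{f_y(s)}{f_1(s)},\qquad w_y(t,b)=\frac{q(t,b,y)}{\nu(t)\rho(b)} .$$
We call $w$ the *background weights*. The observable log density ratio and the unknown target posterior are
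$$\Lambda:=\log\frac{p_{\mathcal T}(x)}{p(x\mid u=1,y=1)}=\log\langle v(s),w(t,b)\rangle,\qquad \eta_y:=p_{\mathcal T}(y\mid x)=v_yw_ye^{-\Lambda}.\tag{2}$$
Thus every equivalent model satisfies
$$\langle v(s),\hat w(t,\phi_{t,s}(b))\rangle=\langle v(s),w(t,b)\rangle\qquad\text{for all }t,s,b.\tag{3}$$

If the background were known, we could fix $(t,b)$, vary $s$, and solve linear equations for $w$. The difficulty is that we cannot tell which observations with different contents share a background.

## 3 Identifiability without the Background

Fix $(t,s)$. A *leaf* is a connected component of $\{b:\Lambda(t,s,b)=\lambda\}$, where $\lambda$ is a regular value of $\Lambda(t,s,\cdot)$. By Lemma 1, the leaves are the same subsets of $\mathcal X$ in all equivalent models.

A measurable function is *leafwise constant* if, for almost every $(t,s)$ and then almost every $\lambda$, it is constant on each leaf outside a set of surface measure zero. The sets with leafwise constant indicators form a $\sigma$-field $\mathcal G$, whose measurable functions are exactly the leafwise constant ones. Define the *leaf posterior*
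$$\bar\eta=\mathbb E_{\mathcal T}[\eta\mid\mathcal G].$$

Let $\ell(a,y)\ge0$ be any loss admitting a measurable Bayes action $a^*(\pi)\in\arg\min_a\sum_y\pi_y\ell(a,y)$. This includes the log loss and the zero-one loss with randomized decisions.

**Theorem 1 (Minimax Target Classifier).** *Assume in addition:*

- **A3 (Full Content Variability).** $n_3=C-1$.

*Then $\bar\eta$ is identifiable. If $n_4\ge3$, then*
$$\inf_\delta\ \sup_{\text{equivalent models}}\ \hat{\mathbb E}_{\mathcal T}\,\ell(\delta(x),y)=\mathbb E_{\mathcal T}\min_a\sum_y\bar\eta_y\,\ell(a,y),\tag{4}$$
*where $\delta$ ranges over all measurable decision rules. The rule $a^*(\bar\eta)$ has exactly this risk in every equivalent model. Equation (4) remains true if the supremum is restricted to models that have the true latent distributions and differ only in $g$.*

**Proof sketch.** A small change in $s$ moves $\Lambda$ by a uniformly small amount. So $\phi_{t,s}$ cannot exchange mass between separate components of a superlevel set. Differentiating this conservation law, and using that each leaf separates $\mathbb R^{n_4}$, identifies the mean posterior on each leaf. Conversely, measure-preserving flows within leaves are invisible in the data, and averaging over them turns $\eta$ into $\bar\eta$. The full proof is in Appendices A.2 and A.3.

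A2 forces $n_3\le C-1$, so A3 is automatic for binary labels. The last claim of the theorem shows that knowing the latent distributions, or imposing the coordinate-wise independence of [1], does not lower the minimax risk.

When $\nabla_b\Lambda$ never vanishes and the level sets are connected, $\bar\eta=\mathbb E_{\mathcal T}[\eta\mid t,s,\Lambda]$, and this has a closed form. Use the content logits $\theta=L_3(s)$ as local coordinates. Let $H(\lambda\mid t,\theta)$ be the conditional distribution function of $\Lambda$ in any source. On any open set where $H$ is $C^1$ and $\partial_\lambda H>0$,
$$\mathbb E_{\mathcal T}[\eta_y\mid t,s,\Lambda=\lambda]=-\frac{\partial_{\theta_y}H}{\partial_\lambda H},\qquad y=2,\dots,C.\tag{5}$$
The optimal class probabilities are therefore the slopes of the conditional quantiles of $\Lambda$ with respect to the content logits.

We next consider the risk that would be attainable with target labels. Here the content may have much lower dimension, provided that the following holds.

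- **A4 (Algebraic Independence).** No nonzero homogeneous polynomial $P$ satisfies $P(f_1,\dots,f_C)\equiv0$. Moreover, for each $t$ there is an $\epsilon>0$ with $\int e^{\epsilon|w(t,b)|}\rho(b)\,db<\infty$.

**Theorem 2 (Identification of the Bayes Risk).**

*(i) Under A3 or A4, the target distribution of $(t,s,\Lambda,\eta)$ is identifiable. In particular, so is the Bayes risk of every loss.*

*(ii) Suppose that $n_4\ge C$ and that $f_1,\dots,f_C$ satisfy a nonzero homogeneous polynomial relation. Then there is a target with bounded $w$ whose Bayes risk for the multiclass exponential loss is not identifiable.*

**Proof sketch.** In a source, $s$ and $b$ are independent given $t$. Hence $e^\Lambda=\langle v,w\rangle$ is a linear regression with random coefficients $w$, and the known identification argument for that model applies [9, 10, 11]. For (ii), a polynomial relation yields a perturbation of $\rho$ that a smooth change of $g$ can absorb. See Appendix A.4.

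Under the hypotheses of Theorem 1, the minimax excess risk is thus a difference of two identifiable numbers. The last theorem says when nothing about the target is lost.

**Theorem 3 (Identification of the Target Joint Distribution).** *Assume A3, or assume A4 with real-analytic $f_y$. If $n_4\ge3$, then $p_{\mathcal T}(x,y)$ is identifiable if and only if*
$$\operatorname{rank}D_bw(t,b)\le1\qquad\text{for all }(t,b).\tag{6}$$
*Condition (6) is sufficient for every $n_4$.*

**Proof sketch.** Under (6), the weights of every equivalent model also have rank at most one. Both posteriors are then constant on leaves, and the conservation law forces them to agree. At a point of rank two or more, a flow within leaves changes the posterior. See Appendix A.5.

The process of [1], whose background never changes, is the case of rank zero. Rank one includes every shift $w(t,b)=W(t,k(t,b))$ through a smooth scalar feature $k$. Both $k$ and $W$ may be unknown and nonlinear, and competing models are not assumed to have this form.

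## 4 Examples

We take one source and $n_1=n_2=0$. The source background is $b\sim N(0,I_3)$.

### 4.1 Gaussian Background Shift

Let $s\mid y$ be Gaussian with identity covariance and affinely independent means in $\mathbb R^{C-1}$. In the target, let $b\mid y\sim N(\mu_y,I_3)$. The rows of $D_bw$ are $w_y\mu_y^\top$. By Theorem 3, **the target joint distribution is identifiable exactly when all the $\mu_y$ lie on one line through the origin.**

Now take equally likely labels $y=\pm1$, with $s\mid y\sim N(\kappa y,1)$ and $\mu_y=(my,c,0)$, where $\kappa,m>0$. Put $h=\kappa s+mb_1$. The Bayes rule is $\operatorname{sign}h$. Its error is $\Phi(-\sqrt{\kappa^2+m^2})$, where $\Phi$ is the standard normal distribution function. For $c=0$ this rule is identifiable.

For $c\ne0$, the function $\Lambda$ equals $cb_2+\log\cosh h$ plus a function of $s$. Its level sets are connected graphs, so $\mathcal G=\sigma(s,\Lambda)\subseteq\sigma(s,|h|,b_2)$ up to null sets. Summing over the two values $b_1=(\pm|h|-\kappa s)/m$ gives
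$$\mathbb E_{\mathcal T}\big[y\,\big|\,s,|h|,b_2\big]=\tanh|h|\cdot\tanh\big(\kappa s|h|/m^2\big).$$
This has the sign of $s$. The minimax rule is therefore $\operatorname{sign}s$, with error $\Phi(-\kappa)$.

For $\kappa=0.1$ and $m=3$, every equivalent model has Bayes error about $0.13\%$, whereas the minimax error is about $46.02\%$. The whole gap is caused by the label-independent shift $c$.

Rank two need not be this costly. If $\mu_y=((2+y)m,c,0)$ and $c=0$, then $\Lambda$ is strictly increasing in $b_1$, and the Bayes rule compares $\Lambda$ with a threshold depending on $s$. A nonzero $c$ adds $cb_2-c^2/2$ to $\Lambda$ and leaves the law of $(s,b_1,y)$ unchanged. So the error of the same threshold rule, and hence the minimax error, tends to the Bayes error as $c\to0$.

### 4.2 One-Dimensional Content with Three Classes

Let $f_1,f_2,f_3$ be unit-variance Gaussian densities with means $0,1,\beta$, where $\beta>1$. A monomial $f_1^if_2^jf_3^k$ is a constant multiple of $e^{-(i+j+k)s^2/2+(j+\beta k)s}$. A homogeneous relation therefore exists exactly when $\beta$ is rational. By Theorem 2, all Bayes risks of all targets with bounded weights are identifiable **if and only if $\beta$ is irrational**.

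These densities are always linearly independent, which would suffice if the background were observed. It does not suffice in Theorem 3. Take $\beta=2$ and $\tilde b=b/\sqrt{1+|b|^2}$, and set
$$w=\tfrac13(1,1,1)+\tfrac1{10}(\tilde b_1,0,\tilde b_1),\qquad \hat w=\tfrac13(1,1,1)+\tfrac1{10}(\tilde b_1,\,2e^{-1/2}\tilde b_2,\,-\tilde b_1).$$
Since $(v_1+v_3)^2=(v_1-v_3)^2+4e^{-1}v_2^2$, an $s$-dependent rotation of $(b_1,b_2)$ gives (3). The two models are equivalent and have different posteriors, although $w$ has rank one.

## 5 Conclusion

We have studied targets that violate the four-block division learned from the sources. Although the background is unidentifiable, a shift of rank one can be exploited in full. For higher rank, the leaf posterior is the best that can be guaranteed, and the data reveal exactly how far it falls short of the Bayes classifier.

**Limitations.** The results concern population distributions, and Section 4.1 shows that the minimax risk can be discontinuous in the model. Estimation guarantees would need further regularity. Our lower bounds require $n_4\ge3$, and Theorem 1 requires $n_3=C-1$. The construction for Theorem 2(ii) allows dependent background coordinates.

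## Appendix A. Proofs of the Identification Results

### A.1 Proof of Lemma 1

Let $k=g^{-1}\circ\hat g$, with blocks $k_1,\dots,k_4$. The entries of $L_2$ are logarithms of cross ratios of the observed densities $p(x\mid u,y)$. Hence $L_2(k_2(\hat z))=\hat L_2(\hat z_2)$. Differentiating in $\hat z_j$ for $j\ne2$ and applying A2 gives $\partial k_2/\partial\hat z_j=0$ on a dense set, and so everywhere.

Thus $k_2$ depends only on $\hat z_2$. It is a surjective local diffeomorphism, because $k$ is a diffeomorphism. Each set $k_2^{-1}(z_2)$ is discrete. Its product with $\mathbb R^{n_1+n_3+n_4}$ is the preimage under $k$ of a connected slice, so it is a single point. Therefore $k_2$ is a diffeomorphism.

Reparametrize so that $\hat z_2=z_2$. Equality of the source distributions gives $\hat p_2=p_2$. After we cancel this factor from the observed density ratios, the two models agree on
$$\frac{p_1(z_1\mid u)\,f_y(s)}{p_1(z_1\mid1)\,f_1(s)}.$$
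Taking $y=1$, and then $u=1$, shows that they agree on $L_1$ and $L_3$. The preceding argument now applies to $k_1$ and $k_3$.

After these reparametrizations, $k^{-1}$ fixes $(t,s)$ and restricts to a diffeomorphism $\phi_{t,s}$ on each slice. The change-of-variables formula gives $\hat\rho(\phi_{t,s}(b))\,|\det D_b\phi_{t,s}|=\rho(b)$. ∎

### A.2 A Conservation Law on Leaves

Fix an equivalent model, a point $(t,s)$, and a direction $\omega\in\mathbb R^{n_3}$. Set
$$F(b)=\Lambda(t,s,b),\qquad \Delta(b)=\sum_y(\eta_y-\hat\eta_y)(t,s,b)\ \partial_\omega\log v_y(s).$$
The function $\Delta$ is bounded. For a measurable subset $S$ of a regular level set of $F$, with surface measure $\sigma$, put
$$J(S)=\int_S\frac{\Delta\,\rho}{|\nabla F|}\,d\sigma .$$

**Lemma 2.** *We have $\Delta=0$ wherever $\nabla F=0$. For almost every $\lambda$, every connected component $\Gamma$ of $\{F=\lambda\}$ satisfies $J(\Gamma)=0$.*

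*Proof.* For $|\epsilon|\le1$, let $s_\epsilon=s+\epsilon\omega$ and $\psi_\epsilon=\phi_{t,s}^{-1}\circ\phi_{t,s_\epsilon}$, and define
$$F_\epsilon(b)=\log\langle v(s_\epsilon),w(t,b)\rangle,\qquad \tilde F_\epsilon(b)=\log\langle v(s_\epsilon),\hat w(t,\phi_{t,s}(b))\rangle .$$
The maps $\psi_\epsilon$ preserve $\rho\,db$, and $\psi_0$ is the identity. Equation (3) gives $\tilde F_\epsilon\circ\psi_\epsilon=F_\epsilon$ and $F_0=\tilde F_0=F$. Differentiating at zero,
$$\Delta=\partial_\epsilon(F_\epsilon-\tilde F_\epsilon)\big|_0=\nabla F\cdot\partial_\epsilon\psi_\epsilon\big|_0 .$$
This proves the first claim.

Both $\partial_\epsilon F_\epsilon$ and $\partial_\epsilon\tilde F_\epsilon$ are convex combinations of the numbers $\partial_\epsilon\log v_y(s_\epsilon)$. They are therefore bounded by a constant $K$ independent of $b$, and
$$|F(\psi_\epsilon(b))-F(b)|\le2K|\epsilon|.\tag{7}$$
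We prove the second claim in three steps.

**Step 1: Components of superlevel sets.** Let $\Omega$ be a component of $\{F>\alpha\}$. Let $\chi$ be smooth with compactly supported derivative, and let it vanish on $(-\infty,\alpha+\gamma]$ for some $\gamma>0$.

Suppose that $3K|\epsilon|<\gamma$ and $\chi(F_\epsilon(b))\ne0$. By (7), the path $\psi_\tau(b)$, for $\tau$ between $0$ and $\epsilon$, stays in $\{F>\alpha\}$. So $b\in\Omega$ if and only if $\psi_\epsilon(b)\in\Omega$. Since $\psi_\epsilon$ preserves $\rho\,db$,
$$\int_\Omega\chi(F_\epsilon)\,\rho\,db=\int_\Omega\chi(\tilde F_\epsilon)\,\rho\,db .$$
Dominated convergence permits differentiation at $\epsilon=0$ and gives $\int_\Omega\chi'(F)\Delta\rho\,db=0$. Here $\chi'$ is an arbitrary element of $C_c^\infty(\alpha,\infty)$, and $\Delta$ vanishes on the critical set. The coarea formula yields
$$J(\Omega\cap\{F=\lambda\})=0\qquad\text{for almost every }\lambda>\alpha.\tag{8}$$

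**Step 2: Their boundaries.** For points $b,b'$ with rational coordinates, let $m(b,b')$ be the supremum of those $\alpha$ for which $b$ and $b'$ lie in one component of $\{F>\alpha\}$. Fix $\lambda$ such that:

- $\lambda$ is a regular value, and $\int_{F=\lambda}\rho/|\nabla F|\,d\sigma<\infty$;
- (8) holds at $\lambda$ for every rational $\alpha<\lambda$ and every component $\Omega$;
- $\lambda$ differs from all the numbers $m(b,b')$.

We require the same of $-\lambda$ for $-F$, to which Step 1 applies equally. By Sard's theorem, the coarea formula, and countability, almost every $\lambda$ qualifies.

Call the components of $\{F>\lambda\}$ *upper regions*, and those of $\{F<\lambda\}$ *lower regions*. By regularity, each point of $\{F=\lambda\}$ borders exactly one region of each kind. These regions are locally constant along the level set. For a component $\Gamma$, we denote them by $V^+(\Gamma)$ and $V^-(\Gamma)$.

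Let $V$ be an upper region. For rational $\alpha<\lambda$, let $\Omega_\alpha$ be the component of $\{F>\alpha\}$ containing $V$. The sets $\Omega_\alpha\cap\{F=\lambda\}$ contain $\partial V$ and decrease as $\alpha\uparrow\lambda$.

Suppose that a point lies in all of these sets, and let $V'$ be the upper region it borders. Then $V'\subseteq\Omega_\alpha$ for every $\alpha$. So $m(b,b')\ge\lambda$ for rational $b\in V$ and $b'\in V'$. The inequality is strict by our choice of $\lambda$, and hence $V'=V$. The intersection of the sets is therefore $\partial V$, and (8) gives $J(\partial V)=0$ by dominated convergence. The same holds for lower regions.

**Step 3: Individual leaves.** Fix a component $\Gamma_0$ of $\{F=\lambda\}$. It is a smooth hypersurface and a closed subset of $\mathbb R^{n_4}$. Its two sides lie in different components of $\mathbb R^{n_4}\setminus\Gamma_0$. Otherwise some loop would cross $\Gamma_0$ exactly once and transversally, whereas a contractible loop has even intersection number with it.

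Let $D$ be the component of $\mathbb R^{n_4}\setminus\Gamma_0$ containing $V^+(\Gamma_0)$. By Step 2,
$$\sum_{\text{upper }V\subseteq D}J(\partial V)-\sum_{\text{lower }V\subseteq D}J(\partial V)=0 .$$
Expand each boundary into components $\Gamma$. The resulting sums converge absolutely. For $\Gamma\ne\Gamma_0$, the set $V^+(\Gamma)\cup\Gamma\cup V^-(\Gamma)$ is connected and avoids $\Gamma_0$, so $J(\Gamma)$ occurs in both sums or in neither. The term $J(\Gamma_0)$ occurs only in the first sum. Hence $J(\Gamma_0)=0$. ∎

### A.3 Proof of Theorem 1

**Step 1: The leaf posterior is identifiable.** By A2 and A3, $DL_3(s)$ is invertible for almost every $s$. For such $s$ and any $y\ge2$, we can choose $\omega$ so that $\Delta=\eta_y-\hat\eta_y$. Let $A\in\mathcal G$. Lemma 2 and the coarea formula give, for almost every $(t,s)$,
$$\int\mathbf 1_A\,(\eta_y-\hat\eta_y)\,e^\Lambda\rho\,db=0 .$$
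The target marginal is $\nu f_1e^\Lambda\rho$. Multiplying by $\nu(t)f_1(s)$ and integrating shows that
$$\mathbb E_{\mathcal T}[\hat\eta\mid\mathcal G]=\bar\eta,\tag{9}$$
where the coordinate $y=1$ follows by summing the others.

The function $\ell(a^*(\bar\eta),y)$ is $\mathcal G$-measurable for each $y$. By (9), the risk of $a^*(\bar\eta)$ equals the right side of (4) in every equivalent model.

**Step 2: Invisible flows.** Let $\mathcal D$ be the group of diffeomorphisms $\Psi$ of the latent space that preserve $t$, $s$, $\Lambda$, and the measure $\rho(b)\,dt\,ds\,db$. Each $\Psi$ preserves all the source distributions and the target marginal. Replacing $g$ by $g\circ\Psi^{-1}$, with the latent distributions unchanged, thus gives an equivalent model. Its posterior is $\eta\circ\Psi$.

Near a point with $\nabla_b\Lambda\ne0$, complete $(t,s,\Lambda)$ to coordinates $(t,s,\lambda,r)$, where $r\in\mathbb R^{n_4-1}$. The measure $\rho\,dt\,ds\,db$ has a smooth positive density in these coordinates. Replacing $r_1$ by the integral of that density in $r_1$ makes the measure Lebesgue.

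Choose a small open coordinate box $B$ around the point, and a cutoff $\chi$ that equals one on $B$ and has compact support in the chart. Since $n_4\ge3$, for each index $i$ of $r$ there is an index $j\ne i$. The vector field
$$\partial_{r_j}(r_j\chi)\,\frac{\partial}{\partial r_i}-\partial_{r_i}(r_j\chi)\,\frac{\partial}{\partial r_j}\tag{10}$$
is compactly supported and divergence-free, and it equals $\partial/\partial r_i$ on $B$. Its flow lies in $\mathcal D$.

**Step 3: Invariant functions are leafwise constant.** Suppose that $\zeta\in L^2(p_{\mathcal T};\mathbb R^C)$ satisfies $\zeta\circ\Psi=\zeta$ almost everywhere for each $\Psi\in\mathcal D$. By (10), its distributional derivatives in $r$ vanish on $B$. So on $B$ it agrees almost everywhere with a function of $(t,s,\lambda)$.

Countably many such boxes cover $\{\nabla_b\Lambda\ne0\}$. By Fubini's theorem, for almost every $(t,s,\lambda)$, the function $\zeta$ is locally almost everywhere constant on the level set. Since leaves are connected, $\zeta$ is leafwise constant.

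**Step 4: The lower bound.** Let $\mathcal K$ be the closed convex hull of $\{\eta\circ\Psi:\Psi\in\mathcal D\}$ in $L^2(p_{\mathcal T};\mathbb R^C)$. The group $\mathcal D$ acts by linear isometries that preserve $\mathcal K$. It therefore fixes the unique element $\zeta\in\mathcal K$ of least norm. By Step 3, $\zeta$ is $\mathcal G$-measurable. By (9), every element of $\mathcal K$ has conditional expectation $\bar\eta$. Hence $\zeta=\bar\eta$.

Choose finite convex combinations $\zeta^{(k)}$ of the posteriors $\eta\circ\Psi$ that converge to $\bar\eta$ almost everywhere. For any rule $\delta$, Fatou's lemma gives
$$\sup_{\Psi\in\mathcal D}\mathbb E_{\mathcal T}\sum_y(\eta_y\circ\Psi)\,\ell(\delta,y)\ \ge\ \liminf_k\mathbb E_{\mathcal T}\sum_y\zeta^{(k)}_y\ell(\delta,y)\ \ge\ \mathbb E_{\mathcal T}\sum_y\bar\eta_y\,\ell(\delta,y).$$
The last expression is at least the right side of (4). Only $g$ was changed in these models. ∎

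**Derivation of (5).** Equation (2) gives $\partial_{\theta_y}\Lambda=\eta_y$ at fixed $(t,b)$. If $\chi'\in C_c^\infty(\mathbb R)$ and $\chi(-\infty)=0$, then $\int\chi(\Lambda)\rho\,db=\int\chi'(1-H)\,d\lambda$. Take $\chi'$ supported where $H$ is $C^1$, and differentiate:
$$\int\chi'(\Lambda)\,\eta_y\,\rho\,db=-\int\chi'\,\partial_{\theta_y}H\,d\lambda .$$
This proves (5) for the conditional expectation under $p(\cdot\mid u=1,y=1)$. The target gives the same conditional expectation, because the density ratio $e^\Lambda$ is a function of the conditioning variables.

### A.4 Proof of Theorem 2

**Part (i).** Fix $t$. Let $W=w(t,b)$ with $b\sim\rho$, and let $\hat W=\hat w(t,\hat b)$ with $\hat b\sim\hat\rho$. By (3), $\langle v(s),W\rangle$ and $\langle v(s),\hat W\rangle$ have the same distribution for every $s$. We claim that
$$W\overset d=\hat W.\tag{11}$$

Under A3, the set $\{\tau v(s):\tau>0,\ s\in\mathbb R^{n_3}\}$ has nonempty interior in $(0,\infty)^C$. The Laplace transforms of the positive vectors $W$ and $\hat W$ agree on this set and are analytic on $(0,\infty)^C$. They therefore agree on the whole orthant, which proves (11).

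Under A4, all moments of $W$ are finite. The same holds for $\hat W$, by positivity of $\hat W$ and $v(s)$. For each $k$, the homogeneous polynomial $\xi\mapsto\mathbb E\langle\xi,W\rangle^k-\mathbb E\langle\xi,\hat W\rangle^k$ vanishes at every $v(s)$, so it is zero. All mixed moments thus agree. The exponential moment of $W$ then gives (11).

Finally, for bounded measurable $\varphi$,
$$\mathbb E_{\mathcal T}\,\varphi(t,s,\Lambda,\eta)=\iint\nu(t)f_1(s)\,\mathbb E\Big[\langle v,W\rangle\,\varphi\Big(t,s,\log\langle v,W\rangle,\frac{(v_yW_y)_y}{\langle v,W\rangle}\Big)\Big]\,dt\,ds .$$
By (11), this is the same in both models.

**Part (ii).** Let $P$ be a nonzero homogeneous polynomial with $P(v(s))=0$ for all $s$. Its degree is positive. Reparametrize the background so that it ranges over $(0,1)^{n_4}$. Extend $v$ by zeros to $\mathbb R^{n_4}$, and let $P$ act on the first $C$ coordinates. Define the target by $w_y(t,b)=\gamma b_y$, where $\gamma>0$ normalizes $q$.

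For $\chi\in C_c^\infty((0,1)^{n_4})$ and small $\epsilon>0$, the functions
$$\rho_\tau=\rho+\tau\epsilon\,P(\partial)\chi,\qquad0\le\tau\le1,$$
are smooth positive probability densities. We transport $\rho$ to $\rho_1$ without changing $\langle v(s),b\rangle$.

Let $\Pi_s$ be the orthogonal projection onto $v(s)^\perp$, and put
$$A_s(\xi)=\Pi_s\int_0^1\nabla P\big(\xi-\Pi_s\xi+\tau\Pi_s\xi\big)\,d\tau .$$
This is a vector of polynomials in $\xi$ whose coefficients are smooth in $s$. The vector $\xi-\Pi_s\xi$ is a multiple of $v(s)$, so $P$ vanishes there. The fundamental theorem of calculus gives $\xi\cdot A_s(\xi)=P(\xi)$. Also $v(s)\cdot A_s(\xi)=0$. The compactly supported vector field $X_{\tau,s}=-\epsilon\,(A_s(\partial)\chi)/\rho_\tau$ therefore satisfies
$$\partial_\tau\rho_\tau+\operatorname{div}(\rho_\tau X_{\tau,s})=0,\qquad v(s)\cdot X_{\tau,s}=0 .$$
Its time-one flow $\phi_s$ is smooth in $s$, carries $\rho$ to $\rho_1$, and preserves $\langle v(s),b\rangle$.

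Set $\hat\rho=\rho_1$, $\hat w_y(t,\hat b)=\gamma\hat b_y$, and $\hat g(t,s,\hat b)=g(t,s,\phi_s^{-1}(\hat b))$. This model has the same sources and the same target marginal. In particular, $\hat q$ has total mass one.

The multiclass exponential loss is $\ell(a,y)=e^{-a_y}$, with $\sum_ya_y=0$. By the arithmetic–geometric mean inequality, its Bayes risk is
$$C\,\mathbb E_{\mathcal T}\prod_y\eta_y^{1/C}=C\gamma\Big(\int\prod_yf_y^{1/C}\,ds\Big)\int G\rho\,db,\qquad G(b)=\prod_{y=1}^Cb_y^{1/C}.$$
The two Bayes risks differ by a positive multiple of $\int\chi\,P(-\partial)G\,db$. Since $0<1/C<1$, the partial derivatives of $G$ are nonzero multiples of distinct monomials with real exponents. They are linearly independent, so $P(-\partial)G\not\equiv0$. A suitable $\chi$ makes the difference nonzero. ∎

### A.5 Proof of Theorem 3

Either hypothesis implies that
$$\{s:\langle v(s),\xi\rangle=0\}\ \text{ is nowhere dense for every }\xi\ne0.\tag{12}$$
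Under A3, this holds because $L_3$ is a local diffeomorphism on a dense set. Under A4 with analytic densities, the set is the zero set of a nonzero analytic function.

**Necessity.** Suppose that $n_4\ge3$ and that $D_bw$ has rank at least two at $(t,b)$. By (12), there is an $s$ at which $\nabla_b\Lambda=e^{-\Lambda}(D_bw)^\top v(s)\ne0$. In the chart of Appendix A.3, the vectors $\partial/\partial r_i$ span a hyperplane of background directions. The kernel of $D_bw$ has codimension at least two, so $\partial_{r_i}w\ne0$ for some $i$.

By (2), $\partial_{r_i}\eta\ne0$ as well. The flow of (10) then produces equivalent models whose posteriors differ on an open set.

**Sufficiency.** Assume (6). Fix an equivalent model and a value of $t$.

**Step 1: The competing weights have rank at most one.** By Sard's theorem, each pair $(w_y,w_{y'})(t,\cdot)$ has a Lebesgue-null image in $\mathbb R^2$. By (11), the corresponding pair of coordinates of $\hat w(t,\cdot)$ lies in this null set almost everywhere. That pair cannot be a submersion on any open set. Hence $\operatorname{rank}D_{\hat b}\hat w\le1$ everywhere.

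**Step 2: The function $\Delta$ vanishes.** Put $\tilde w(s,b)=\hat w(t,\phi_{t,s}(b))$. Fix $s$ and $\omega$, and use the notation of Appendix A.2. At a point where $\nabla F\ne0$, the kernels of $D_bw$ and $D_b\tilde w$ lie in $(\nabla F)^\perp$, by (2) and (3). Both have codimension at most one, so both equal $(\nabla F)^\perp$.

It follows that $w$, $\tilde w$, and $\Delta$ are constant on each leaf. Lemma 2 then gives $\Delta=0$ on almost every level set and on the critical set. These sets have dense union, so $\Delta\equiv0$ by continuity.

**Step 3: The weights agree.** Differentiating (3) in the direction $\omega$ gives
$$\langle v,\partial_\omega\tilde w\rangle=\langle\partial_\omega v,\,w-\tilde w\rangle=e^F\Delta=0 .$$
By the chain rule, $\partial_\omega\tilde w$ lies in the range of $D_{\hat b}\hat w(t,\hat b)$, where $\hat b=\phi_{t,s}(b)$. This range has dimension at most one. So $\partial_\omega\tilde w=0$ unless the range is a line orthogonal to $v(s)$.

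For each fixed $\hat b$, (12) confines this exception to a nowhere dense set of $s$. Thus $\partial_\omega\tilde w$ vanishes at a dense set of pairs $(s,\hat b)$, and by continuity it vanishes everywhere.

Hence $\tilde w$ does not depend on $s$. Equation (3) now says that $\tilde w(b)-w(t,b)$ is orthogonal to every $v(s)$, and (12) gives $\tilde w=w$. By (2), $\hat\eta=\eta$. The target marginals agree, so the target joint distributions agree. ∎

## Appendix B. Related Works

### B.1 Domain Adaptation

The latent-variable guarantees of [1, 2, 3] concern variables that the observed variation identifies. The target guarantee of [3] also assumes that the changing mechanisms form a low-dimensional family spanned by the sources. Here the changing variable stays unidentified, and its shift is absent from the sources.

The closest adaptation result is that of Eastwood et al. [4]. They recover the target posterior from stable and unstable features that are conditionally independent given the label, once both sets of features are given. In our setting the unstable feature is missing, and Theorem 3 says exactly when it can be dispensed with.

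Sparse joint shift [5] makes a similar invariance assumption about a subset of the observed coordinates. Tasche [6] extends it to general $\sigma$-fields, and proves uniqueness under a rank condition given two candidate sets of shifted features together. Two admissible backgrounds can jointly reveal the content, so that condition need not hold here. Other approaches use nuisance annotations [7], or concepts and proxies [8].

### B.2 Identification

Lemma 1 adapts the first-derivative argument of [1] to domain–label cross ratios. Measure-preserving maps are a classical obstruction in nonlinear ICA [14].

The step from equal projections to (11) is known from random-coefficient regression and the Cramér–Wold problem [9, 10]. Gaillac and Gautier [11] give the polynomial criterion in both directions, together with examples based on algebraic independence. Theorem 2 adds the reduction from domain adaptation, and a converse that is realized by smooth generators and changes a Bayes risk. That construction uses Moser's flow method [16].

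The identity behind (5), which equates quantile derivatives with conditional means of derivatives, appears in [12, 13]. The least-norm averaging argument is due to Alaoglu and Birkhoff [15]. Components of level sets, together with their measures, occur as invariants of area-preserving maps in [17].

To our knowledge, the identification of the posterior on individual leaves, the exact minimax formula (4), and the rank criterion (6) are new.
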